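\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tL}{\widetilde{\Lambda}}

\begin{document}
\title{\Large\bf Jump kernels of a strong Markov process\\ under Palm distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

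\begin{abstract}
Consider a stationary strong Markov process and an adapted, jointly stationary point process of finite intensity. Miyazawa showed that the Palm distribution preserves the transition function. He also asserted that, at predictable counting instants, it preserves a jump kernel which depends only on the pre-jump state. We prove a converse of the first statement for almost surely nonempty point processes. We show that the second is false as stated, and replace it by a sharp theorem which also covers non-predictable instants.

Suppose that the counting instants are predictable, or that their future is governed by the current state, as it is for the jump instants of the process. Let the state space be $\ZZ^d\times\RR^m$, and let the jumps be locally finite. Then the law of the new state given the strict past is one of $\ell$ kernels evaluated at the pre-jump state, with the same kernels under the stationary and Palm laws, in the following cases: $\ell=1$ if the motion between jumps solves a differential equation satisfying Osgood's condition; $\ell=2$ if it is Brownian with bounded drift; and $\ell=3$ for arbitrary continuous motion if $m\le2$, countably many pre-jump states being excluded when $m=2$. These numbers are optimal. For arbitrary motion with $m\ge3$, even countably many kernels may not suffice.
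\end{abstract}

\noindent{\bf Keywords:} Palm distribution, strong Markov process, jump kernel, strict past, basic adjoint relationship, harmonic measure

\section{Introduction}

Let $X(\cdot)$ be a stationary strong Markov process, and let $N$ be an adapted, jointly stationary point process with finite intensity and counting instants $t_n$. The stationary equation of $X(\cdot)$, known in queueing theory as the basic adjoint relationship (BAR), contains expectations under the Palm distribution $\PP_N$. To evaluate them, one needs to know that $X(\cdot)$ jumps under $\PP_N$ by the same rule as under the stationary law $\PP$; see \cite{BDM,KMS} for the use of such equations in heavy traffic. Miyazawa \cite[Theorem 3.1]{Miya} studies this step when the state space is Euclidean and $N$ counts every discontinuity of $X(\cdot)$. His theorem has two parts. The first is that the strong Markov property passes from $\PP$ to $\PP_N$ with the same transition function. The second is that, for predictable $t_n$,
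\begin{equation}\label{eq:claim}
\EE_N[f(X(t_n))\mid\cF_{t_n-}]=Q_nf(X(t_n-)),
\end{equation}
where $Q_nf(x)=\EE[f(X(t_n))\mid X(t_n-)=x]$.

Predictability excludes events which occur at a hazard rate, such as exponential abandonments. It is also not sufficient: Section \ref{sec:example} gives a counterexample to \eqref{eq:claim}. This raises two questions. (Q1) Which Markov structure is common to $\PP$ and $\PP_N$, with or without predictability? (Q2) If one kernel evaluated at $X(t_n-)$ does not describe the jump, how many are needed?

We answer (Q1) in Theorems \ref{thr:markov} and \ref{thr:jump}. If $N$ is a.s.\ nonempty, the strong Markov properties under $\PP$ and $\PP_N$ are equivalent. Suppose next that the $t_n$ are predictable, or that $N$ and its marks are driven by $X(\cdot)$ in the sense of Definition \ref{dfn:driven}. The latter is automatic for the jump instants of $X(\cdot)$. Then the two laws have a common jump rule, and it is obtained by conditioning before taking the left limit:
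\[
\EE_N[f(X(0))\mid\cF_{0-}]=\lim_{\varepsilon\downarrow0}\EE_N[f(X(0))\mid X(-\varepsilon)]\qquad\text{in }L^2(\PP_N).
\]

Our principal result, Theorem \ref{thr:count}, answers (Q2) under the same assumptions when the state space is $\ZZ^d\times\RR^m$ and the jumps are locally finite. It needs no continuity of the transition function. The worst-case numbers of kernels are exactly as follows.
\begin{center}
\begin{tabular}{lll}
motion between jumps & dimension & number of kernels\\ \hline
ODE with Osgood's condition & any $m$ & $1$\\
Brownian with bounded drift & $m\ge1$ & $2$\\
any continuous motion & $m=1$ & $3$, and $1$ off a countable set\\
any continuous motion & $m=2$ & $3$ off a countable set\\
any continuous motion & $m\ge3$ & no countable bound
\end{tabular}
\end{center}
The first line restores \eqref{eq:claim} for the queueing models of \cite{Miya}, and extends it to non-predictable instants, to each event type separately, and to the intermediate states of simultaneous events.

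Several ingredients are classical. Palm measures of right Markov processes are studied by Fitzsimmons \cite{Fitz}. Theorem \ref{thr:jump} is a Palm form of the description of jumps by Ray--Knight left limits and L\'evy systems \cite{BJ,Sharpe,Weil}. We prove it directly because we have a single law rather than a right process. The proof adapts Meyer's approximation of compensators and Motoo's density argument (see \cite{DM,Sharpe}). For piecewise deterministic processes, Jacod and Skorokhod \cite{JS} treat totally inaccessible jumps. Liu, Jiao and Liu \cite[Theorem 2.8]{LJL} obtain a single kernel at states where trajectories do not merge, which is the idea behind the first line of the table. They give no bound at the other states.

To our knowledge, the remaining lines of the table are new. The key is Lemma \ref{lem:separation}, which turns different kernels over the same states into disjoint open domains with common boundary points. The planar bound then follows from an argument in the tradition of Moore \cite{Moore} and Bagemihl \cite{Bage}; see Bishop \cite{Bishop} for planar harmonic measure. The Brownian bound relies on Tsirelson's theorem on triple points \cite{Tsir}.

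Section \ref{sec:model} presents the counterexample and the framework. Section \ref{sec:main} contains the theorems and their proofs. Section \ref{sec:appl} applies them to the BAR and shows that the bounds are optimal.

\section{Modeling assumptions and Palm calculus}\label{sec:model}

\subsection{Motivating example}\label{sec:example}

Call $\varrho:[0,\infty)\to[0,\infty)$ a modulus if it is continuous and concave and vanishes exactly at $0$. Take a modulus with $p=\int_0^1dr/\varrho(r)<\infty$, for instance $\varrho(r)=\sqrt r$. Let a particle follow
\[
x'=h(x),\qquad h(x)=-\operatorname{sgn}(x)\varrho(|x|).
\]
From $\pm1$ it reaches $0$ in time $p$, and at that instant it jumps to $\mp1$. The right-continuous trajectory has period $2p$. A uniformly distributed phase makes it a stationary process $X(\cdot)$. Let $N$ count its jumps.

Each state in $[-1,1]\setminus\{0\}$ is occupied at exactly one phase, so the present state determines the whole path. Hence $X(\cdot)$ is a time homogeneous strong Markov process, and the jump instants $t_n>0$ are $\cF_0$-measurable, and so predictable. Under both $\PP$ and $\PP_N$, the state $X(t_n)$ is $\cF_{t_n-}$-measurable and equals $\pm1$ with probability $1/2$ each. However, $X(t_n-)=0$. The left side of \eqref{eq:claim} is therefore $f(X(t_n))$, while its right side is $(f(1)+f(-1))/2$.

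After zero coordinates are added, the example satisfies all the assumptions of Lemma 2.2 and Theorem 3.1 of \cite{Miya}. So that lemma and the second part of that theorem fail as stated. The gap is that a theorem of \cite[Section 2.4]{CW} on Feller processes is used without the Feller property.

\subsection{Framework for stationary processes}

Time runs over $\RR$, so that the strict past of time $0$ is defined (cf.\ \cite[Remark 2.2]{Miya}). We assume the following throughout.
\begin{itemize}
\item[(M1)] $\{\Theta_t;t\in\RR\}$ is a jointly measurable group of measure preserving maps of $(\Omega,\cF,\PP)$. The filtration $\cF_t=\Theta_t^{-1}\cF_0$ is right-continuous, and the process $1_A\circ\Theta_t$ is progressively measurable for each $A\in\cF_0$.
\item[(M2)] $X(t)=X(0)\circ\Theta_t$ is adapted and c\`adl\`ag, with values in a Polish space $S$. The point process $N$ on $\RR$ is adapted, simple and locally finite, satisfies $N(B)\circ\Theta_t=N(B+t)$, and has intensity $\alpha\in(0,\infty)$. Its points $\cdots<t_0\le0<t_1<\cdots$ carry marks $Y_n=Y\circ\Theta_{t_n}$, where $Y$ is $\cF_0$-measurable with values in a Polish space $\cY$.
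\end{itemize}
Condition (M1) holds for right-continuous, uncompleted natural filtrations on the canonical space. Missing points of $N$ are put at $\pm\infty$, and statements about $t_n$ are understood on $\{t_n<\infty\}$. The basic mark is $Y=X(0)$, for which $Y_n=X(t_n)$.

The Palm distribution is
\begin{equation}\label{eq:palm}
\PP_N(A)=\alpha^{-1}\EE\sum_{n\ge1}1_A\circ\Theta_{t_n}1(t_n\le1).
\end{equation}
We use the following standard facts \cite[Chapter 1]{BB}. Under $\PP_N$, we have $t_0=0$, all $t_n$ are finite, and each $\Theta_{t_n}$ is measure preserving. For nonnegative measurable $F$ and $G$,
\begin{align}
\EE\sum_nF(t_n,\Theta_{t_n})&=\alpha\int_\RR\EE_N[F(t,\cdot)]\,dt,\label{eq:campbell}\\
\EE[G1(N\ne0)]&=\alpha\int_0^\infty\EE_N[G\circ\Theta_s\,1(s<t_1)]\,ds.\label{eq:inversion}
\end{align}
A shift invariant property which holds $\PP$-a.s.\ also holds $\PP_N$-a.s. Indeed, if it fails only inside a null set $A$, then it fails only inside the measurable invariant null set $\{\int1_A\circ\Theta_t\,dt>0\}$.

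Stopping times are nonnegative, and $\cF_{\tau-}=\sigma(A\cap\{t<\tau\};A\in\cF_t,t\in\RR)$. On $\{\tau<\infty\}$, the $\cF_{\tau-}$-measurable variables are exactly the $H(\tau)$ with $H$ predictable. Under $\PP_N$ we read $\cF_{t_0-}$ as $\cF_{0-}$. The next lemma is a form of the familiar link between Palm distributions and predictable processes (cf.\ \cite[Chapter 1]{BB}).

\begin{lemma}\label{lem:transfer}
Let $G,G'$ be bounded random variables, with $G'$ measurable for $\cF_{0-}$. Then $\EE_N[G\mid\cF_{0-}]=G'$ if and only if
\begin{equation}\label{eq:transfer}
\EE[G\circ\Theta_{t_n}\mid\cF_{t_n-}]=G'\circ\Theta_{t_n}\quad\PP\text{-a.s.},\qquad n\ge1.
\end{equation}
In this case \eqref{eq:transfer} also holds under $\PP_N$, for all $n\ge0$.
\end{lemma}

\begin{proof}
We need two measurability facts. First, $1_A\circ\Theta_t$ is predictable for $A\in\cF_{0-}$. It is enough to check this for $A\in\cF_{-r}$ with $r>0$. By (M1), the process is then $\cB(\RR)\otimes\cF_{kr}$-measurable on $(kr,(k+1)r]$ for each $k\in\ZZ$. In particular, $G'\circ\Theta_{t_n}$ is $\cF_{t_n-}$-measurable.

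Second, if $H$ is predictable, then $\widehat H(t,\omega)=H(t,\Theta_{-t}\omega)$ is $\cB(\RR)\otimes\cF_{0-}$-measurable. It is enough to check this for $H(t)=1_A\circ\Theta_s\,1(t>s)$ with $A\in\cF_0$. Then $\widehat H(t)=1_A\circ\Theta_{s-t}\,1(s-t<0)$, and (M1) applies.

Assume \eqref{eq:transfer}. For $A\in\cF_{0-}$, multiply it by $1_A\circ\Theta_{t_n}1(t_n\le1)$, take expectations and sum over $n$. This gives $\EE_N[1_A(G-G')]=0$.

Conversely, assume $\EE_N[G\mid\cF_{0-}]=G'$. Let $H$ be bounded and predictable, let $c>0$, and put $H_1(t)=H(t)1(t_{n-1}\vee0<t\le t_n\wedge c)$. By \eqref{eq:campbell},
\[
\EE[H(t_n)(G-G')\circ\Theta_{t_n}1(t_n\le c)]=\alpha\int_0^c\EE_N[\widehat H_1(t)(G-G')]\,dt=0,
\]
which proves \eqref{eq:transfer}. Finally, let $-s_n$ be the $n$-th point of $N$ strictly to the left of $0$. It is $\cF_{0-}$-measurable, and $H(t_n)=\widehat H(s_n)\circ\Theta_{t_n}$ on $\{t_0=0\}$. Since $\Theta_{t_n}$ preserves $\PP_N$,
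\[
\EE_N[H(t_n)(G-G')\circ\Theta_{t_n}]=\EE_N[\widehat H(s_n)(G-G')]=0.\qedhere
\]
\end{proof}

\subsection{Framework for a Markov process}

Let $\TT_t$, $t\ge0$, be Borel probability kernels on $S$. We say that $X(\cdot)$ is strong Markov with $\TT_\bullet$ under $\PP$ if, for every finite stopping time $\tau$,
\begin{equation}\label{eq:sm}
\EE[f(X(\tau+t))\mid\cF_\tau]=\TT_tf(X(\tau)),\qquad t\ge0,\ f\in C_b(S).
\end{equation}
The same definition applies under $\PP_N$. The identity extends to bounded Borel $f$, and is unaffected by augmenting the filtration with null sets. We use the $\PP$-augmentation whenever we work with martingales, compensators or the section theorems \cite{DM}. These theorems imply that two optional (predictable) processes are indistinguishable if they agree a.s.\ at every bounded stopping time (bounded predictable time).

\begin{definition}\label{dfn:driven}
Let $\Lambda$ be an adapted random measure on $\RR$ of finite intensity, with $\Lambda(B)\circ\Theta_t=\Lambda(B+t)$. It is \emph{driven by $X(\cdot)$} if, for each integer $k\ge1$, there is a Borel function $u_k:S\to[0,\infty]$ such that
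\begin{equation}\label{eq:driven}
u_k(X(\tau))=\EE\Big[\int_{(\tau,\infty)}e^{-k(t-\tau)}\Lambda(dt)\Bigm|\cF_\tau\Big]
\end{equation}
for every finite stopping time $\tau$. The marked point process $(N,Y)$ is driven by $X(\cdot)$ if $\sum_nf(Y_n)\delta_{t_n}$ is so for every nonnegative $f\in C_b(\cY)$.
\end{definition}

Let $\cD$ be the space of c\`adl\`ag paths from $[0,\infty)$ to $S$. We write $u(X)(t-)$ for the left limit of $u(X(\cdot))$ at $t$. It need not equal $u(X(t-))$.

\begin{lemma}\label{lem:markov}
Let $X(\cdot)$ be strong Markov under $\PP$.
\begin{itemize}
\item[(i)] For each measurable $\Psi:\cD\to[0,\infty]$, there is a Borel function $\psi:S\to[0,\infty]$ such that $\EE[\Psi(X(\tau+\cdot))\mid\cF_\tau]=\psi(X(\tau))$ for every finite stopping time $\tau$.
\item[(ii)] If $\Lambda$ is driven by $X(\cdot)$, then $u_k(X(\cdot))$ is a.s.\ finite and c\`adl\`ag on $\RR$. For every predictable time $\tau>0$, on $\{\tau<\infty\}$,
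\begin{equation}\label{eq:left}
u_k(X)(\tau-)=\EE\Big[\int_{[\tau,\infty)}e^{-k(t-\tau)}\Lambda(dt)\Bigm|\cF_{\tau-}\Big].
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $\Psi(x)=\prod_{i=1}^rf_i(x(s_i))$ with $s_1<\cdots<s_r$ and bounded $f_i$, take $\psi=\TT_{s_1}(f_1\TT_{s_2-s_1}(f_2\cdots))$. The property is preserved by linear combinations and by increasing limits, for which we take the upper limit of the $\psi$'s. The monotone class theorem gives (i).

(ii) Let $M$ be the c\`adl\`ag martingale closed by $M(\infty)=\int_{(0,\infty)}e^{-ks}\Lambda(ds)$. By \eqref{eq:driven} and the optional section theorem, a.s.
\[
e^{-kt}u_k(X(t))=M(t)-\int_{(0,t]}e^{-ks}\Lambda(ds)\qquad\text{for all }t\ge0.
\]
This gives the path properties on $[0,\infty)$, and stationarity extends them to $\RR$. Since $M(\tau-)=\EE[M(\infty)\mid\cF_{\tau-}]$, it also gives \eqref{eq:left}.
\end{proof}

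\begin{remark}\label{rem:driven}
By (i), the measure $f(X(t))dt$ is driven by a strong Markov process $X(\cdot)$ for every nonnegative $f\in C_b(S)$. So is $(N,X(0))$ when $N$ counts exactly the discontinuities of $X(\cdot)$. In both cases the integral in \eqref{eq:driven} is a functional of $X(\tau+\cdot)$.
\end{remark}

\section{Main results}\label{sec:main}

We begin with the transition function. The direct half of the next theorem, and its proof, are essentially those of \cite{Miya}.

\begin{theorem}\label{thr:markov}
Assume (M1) and (M2). If $X(\cdot)$ is strong Markov with $\TT_\bullet$ under $\PP$, then it is so under $\PP_N$. The converse holds if $\PP(N\ne0)=1$.
\end{theorem}

\begin{proof}
Let $\sigma,\tau$ be finite stopping times, let $A\in\cF_\tau$, and put $\sigma'=\sigma+\tau\circ\Theta_\sigma$. By (M1), $\Theta_\sigma^{-1}\cF_r\subset\cF_{\sigma+r}$ for $r\ge0$. Hence, with $r$ running over the positive rationals,
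\[
\Theta_\sigma^{-1}A\cap\{\sigma'<u\}=\bigcup_r\Theta_\sigma^{-1}(A\cap\{\tau<r\})\cap\{\sigma+r<u\}\in\cF_u.
\]
So $\sigma'$ is a stopping time and $\Theta_\sigma^{-1}A\in\cF_{\sigma'}$. Let $G=1_A\{f(X(\tau+t))-\TT_tf(X(\tau))\}$. Then
\[
G\circ\Theta_\sigma=1_{\Theta_\sigma^{-1}A}\{f(X(\sigma'+t))-\TT_tf(X(\sigma'))\}
\]
has conditional mean zero given $\cF_\sigma$ under any law satisfying \eqref{eq:sm}. If $\PP$ is such a law, take $\sigma=t_n\wedge1$ in \eqref{eq:palm} to get $\EE_N[G]=0$. If $\PP_N$ is such a law, take $\sigma=s$ in \eqref{eq:inversion} to get $\EE[G1(N\ne0)]=0$.
\end{proof}

For the jumps, we use either of two conditions.
\begin{itemize}
\item[(A)] $(N,Y)$ is driven by $X(\cdot)$.
\item[(B)] $Y=X(0)$, and $t_n$ is predictable for each $n\ge1$.
\end{itemize}
Condition (B) is the one in \cite{Miya}. Condition (A) allows any mixture of accessible and totally inaccessible instants.

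\begin{definition}
Let $B\subset S$ be Borel. We say that \emph{$\ell$ kernels suffice on $B$} if there are probability kernels $Q_1,\dots,Q_\ell$ from $S$ to $\cY$ and an $\cF_{0-}$-measurable label $J\in\{1,\dots,\ell\}$ such that, for all $f\in C_b(\cY)$,
\[
\EE_N[f(Y)\mid\cF_{0-}]=Q_Jf(X(0-))\qquad\PP_N\text{-a.s.\ on }\{X(0-)\in B\}.
\]
\end{definition}

By Lemma \ref{lem:transfer}, the same kernels, with the label $J\circ\Theta_{t_n}$, then give the law of $Y_n$ given $\cF_{t_n-}$ on $\{X(t_n-)\in B\}$, under both $\PP$ and $\PP_N$. In particular, if $Y=X(0)$ and one kernel suffices on $S$, then \eqref{eq:claim} holds with a kernel which does not depend on $n$.

\begin{theorem}\label{thr:jump}
Assume (M1), (M2), the strong Markov property under $\PP$, and (A) or (B). Then there are a Polish space $\cZ$, a Borel map $\kappa:S\to\cZ$ and a probability kernel $Q$ from $\cZ$ to $\cY$ such that $Z(t)=\kappa(X(t))$ is a.s.\ c\`adl\`ag and, for $f\in C_b(\cY)$,
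\begin{align}
\EE[f(Y_n)\mid\cF_{t_n-}]&=Qf(Z(t_n-))\quad\PP\text{-a.s.},\quad n\ge1,\label{eq:J1}\\
\EE_N[f(Y_n)\mid\cF_{t_n-}]&=Qf(Z(t_n-))\quad\PP_N\text{-a.s.},\quad n\ge0,\label{eq:J2}\\
\EE_N[f(Y)\mid\cF_{0-}]&=\lim_{\varepsilon\downarrow0}\EE_N[f(Y)\mid X(-\varepsilon)]\quad\text{in }L^2(\PP_N).\label{eq:J3}
\end{align}
If (A) holds and all $t_n$, $n\ge1$, are totally inaccessible, then one kernel suffices on $S$.
\end{theorem}

\begin{proof}
Choose continuous functions $f_i:\cY\to[0,1]$, $i\ge0$, which determine probability measures, with $f_0=1$. Put
\[
\Lambda_i=\sum_nf_i(Y_n)\delta_{t_n}\ \text{ under (A)},\qquad\Lambda_i(dt)=f_i(X(t))dt\ \text{ under (B)}.
\]
Let $u_{i,k}$ satisfy \eqref{eq:driven} for $\Lambda_i$. Define $\kappa(x)=(x,(u_{i,k}(x))_{i,k})$, with values in the product $\cZ$ of $S$ and countably many copies of $[0,\infty]$. Points of $\cZ$ are written $z=(x,(z_{i,k})_{i,k})$. By Lemma \ref{lem:markov}, $Z(\cdot)$ is c\`adl\`ag $\PP$-a.s., and hence $\PP_N$-a.s. To fix versions, let $Z(0-)$ be $\lim_kZ(-1/k)$ when this limit exists and a fixed point otherwise, and let $Z(t-)=Z(0-)\circ\Theta_t$. This process is predictable.

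It is enough to find Borel functions $q_i:\cZ\to[0,1]$ with
\begin{equation}\label{eq:goal}
\EE_N[f_i(Y)\mid\cF_{0-}]=q_i(Z(0-)),\qquad i\ge0.
\end{equation}
Indeed, the regular conditional laws of $Y$ given $\cF_{0-}$ and given $Z(0-)$ then coincide under $\PP_N$. We take the latter as $Q$, and Lemma \ref{lem:transfer} yields \eqref{eq:J1} and \eqref{eq:J2}. Moreover, $\EE_N[f(Y)\mid X(-\varepsilon)]$ is the orthogonal projection of $Qf(Z(0-))$ on the functions of $X(-\varepsilon)$. So, for $g\in C_b(\cZ)$,
\[
\big\|Qf(Z(0-))-\EE_N[f(Y)\mid X(-\varepsilon)]\big\|_2\le\big\|Qf(Z(0-))-g(Z(-\varepsilon))\big\|_2.
\]
The right side tends to $\|(Qf-g)(Z(0-))\|_2$, which can be made arbitrarily small. This proves \eqref{eq:J3}.

Under (B), equation \eqref{eq:left} and right-continuity give
\[
k\,u_{i,k}(X)(t_n-)=\EE\Big[\int_0^\infty ke^{-ks}f_i(X(t_n+s))\,ds\Bigm|\cF_{t_n-}\Big]\longrightarrow\EE[f_i(Y_n)\mid\cF_{t_n-}]
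\]
a.s.\ as $k\to\infty$. By Lemma \ref{lem:transfer}, \eqref{eq:goal} holds with $q_i(z)=1\wedge\limsup_kkz_{i,k}$.

Now assume (A). Let $\tL_i$ be the compensator of $\Lambda_i$ on $(0,\infty)$ under $\PP$, and let $\tL_i^c$ be its diffuse part. We have $\tL_i\le\tL_0$, and we compute the density in three steps.

\emph{Step 1: atoms.} Put $a_i(z)=\limsup_kz_{i,k}$. For a bounded predictable time $\tau>0$, let $k\to\infty$ in \eqref{eq:left}. Dominated convergence gives
\[
a_i(Z(\tau-))=\EE[\Lambda_i(\{\tau\})\mid\cF_{\tau-}]=\tL_i(\{\tau\}).
\]
By the predictable section theorem, a.s.
\begin{equation}\label{eq:atoms}
\tL_i(\{t\})=a_i(Z(t-))\qquad\text{for all }t>0.
\end{equation}

\emph{Step 2: the compensator is a functional of the path.} Let $\eta$ be a bounded random variable, let $\eta(s)$ be a c\`adl\`ag version of $\EE[\eta\mid\cF_s]$, and let $c>0$. By \eqref{eq:driven} and Fubini's theorem,
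\[
\EE\Big[\eta\int_0^cku_{i,k}(X(s))\,ds\Big]=\EE\int_{(0,\infty)}\Lambda_i(dt)\int_0^{c\wedge t}ke^{-k(t-s)}\eta(s)\,ds.
\]
The inner integral is bounded by $\|\eta\|_\infty e^{-(t-c)^+}$ and tends to $\eta(t-)1(t\le c)$. So the right side tends to
\[
\EE\int_{(0,c]}\eta(t-)\Lambda_i(dt)=\EE\int_{(0,c]}\eta(t-)\tL_i(dt)=\EE[\eta\,\tL_i((0,c])],
\]
where the last equality holds because $\tL_i$ is predictable. Thus $\int_0^cku_{i,k}(X(s))ds$ converges to $\tL_i((0,c])$ weakly in $L^1(\PP)$.

Enumerate the positive rationals as $c_1,c_2,\dots$. By Mazur's lemma in $L^1(\PP)^l$, there is a finite convex combination $v_{i,l}$ of the functions $ku_{i,k}$ such that
\[
\sum_{r=1}^l\EE\Big|\int_0^{c_r}v_{i,l}(X(s))\,ds-\tL_i((0,c_r])\Big|\le2^{-l}.
\]
Consequently, $v_{i,l}(X(s))ds$ converges a.s.\ to $\tL_i$ vaguely on $(0,\infty)$. For $x\in\cD$, let $\Gamma_i(x)$ be the vague limit on $(0,\infty)$ of the measures $v_{i,l}(x(s))ds$ if they are locally finite and converge, and $0$ otherwise. The map $\Gamma_i$ is measurable, and a.s.
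\begin{equation}\label{eq:functional}
\Gamma_i(X(t+\cdot))((0,c])=\tL_i((t,t+c])\qquad\text{for all }t\ge0,\ c>0.
\end{equation}

\emph{Step 3: the diffuse part.} Reading undefined quotients as $0$, put
\[
\Psi_i(x)=1\wedge\limsup_{j\to\infty}\frac{\Gamma_i(x)((0,1/j])}{\Gamma_0(x)((0,1/j])},\qquad g_i(t)=\Psi_i(X(t+\cdot)).
\]
By \eqref{eq:functional} and Lebesgue's differentiation theorem, applied after the change of variable $a=\tL_0((0,t])$, we have $\tL_i^c(dt)=g_i(t)\tL_0^c(dt)$ a.s.

Let $\psi_i\le1$ correspond to $\Psi_i$ in Lemma \ref{lem:markov}(i). For a finite stopping time $\tau$, equation \eqref{eq:functional} shows that $g_i(\tau)$ is measurable for $\bigcap_j\cF_{\tau+1/j}=\cF_\tau$. Therefore
\[
g_i(\tau)=\EE[g_i(\tau)\mid\cF_\tau]=\psi_i(X(\tau)).
\]
By truncation, this holds on $\{\tau<\infty\}$ for any stopping time. Taking $\tau_a=\inf\{t\ge0;\tL_0^c((0,t])>a\}$, we obtain
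\[
\EE\int|g_i(t)-\psi_i(X(t))|\,\tL_0^c(dt)=\int_0^\infty\EE\big[|g_i(\tau_a)-\psi_i(X(\tau_a))|1(\tau_a<\infty)\big]da=0.
\]
A c\`adl\`ag path has only countably many discontinuities, so
\begin{equation}\label{eq:diffuse}
\tL_i^c(dt)=\psi_i(X(t-))\,\tL_0^c(dt).
\end{equation}

We now define $q_i(z)=1\wedge(a_i(z)/a_0(z))$ if $0<a_0(z)<\infty$, and $q_i(z)=\psi_i(x)$ otherwise. By \eqref{eq:atoms} and \eqref{eq:diffuse}, $\tL_i(dt)=q_i(Z(t-))\tL_0(dt)$. For $A\in\cF_{0-}$, the process $H(t)=1_A\circ\Theta_t\,1(0<t\le1)$ is predictable. Since $\Lambda_0=N$,
\[
\alpha\EE_N[1_Af_i(Y)]=\EE\int H\,d\tL_i=\EE\int H(t)q_i(Z(t-))N(dt)=\alpha\EE_N[1_Aq_i(Z(0-))].
\]
This is \eqref{eq:goal}. If the $t_n$ are totally inaccessible, then $\tL_0$ is diffuse. The right side of \eqref{eq:goal} can then be replaced by $\psi_i(X(0-))$, so one kernel suffices.
\end{proof}

If $N$ counts all discontinuities, as in \cite{Miya}, we can drop both (A) and (B). The only further information needed from the past is the chance that a counted instant is a true jump.

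\begin{corollary}
Assume (M1), (M2) and the strong Markov property, and let $N$ count every discontinuity of $X(\cdot)$. Put $\chi=\PP_N(X(0)\ne X(0-)\mid\cF_{0-})$. Then
\[
\EE_N[f(X(0))\mid\cF_{0-}]=\chi\,Qf(Z(0-))+(1-\chi)f(X(0-)),\qquad f\in C_b(S).
\]
Here $Q$ and $Z$ are given by Theorem \ref{thr:jump} for the point process $N_*$ of discontinuities with mark $X(0)$. If $N_*=0$ a.s., then $\chi=0$.
\end{corollary}

\begin{proof}
Let $N_*$ have positive intensity. It satisfies (A) by Remark \ref{rem:driven}, and $\PP_{N_*}=\PP_N(\,\cdot\mid X(0)\ne X(0-))$ by \eqref{eq:palm}. For $A\in\cF_{0-}$, \eqref{eq:J2} therefore gives
\[
\EE_N[1_Af(X(0))1(X(0)\ne X(0-))]=\EE_N[1_A\,\chi\,Qf(Z(0-))].
\]
On the complementary event, $f(X(0))=f(X(0-))$.
\end{proof}

We turn to (Q2), and add one assumption.
\begin{itemize}
\item[(M3)] $S=\ZZ^d\times\RR^m$ with $d,m\ge0$, and $X(\cdot)$ has finitely many discontinuities in each bounded interval.
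\end{itemize}
We call the copies of $\RR^m$ in $S$ sheets, and write $R(t)$ for the $\RR^m$-component of $X(t)$. Put $V=X(0-)$. Let $\nu$ be the law of $V$ under $\PP_N$, and let $S_a$ be the countable set of atoms of $\nu$.

\begin{theorem}\label{thr:count}
Assume (M1)--(M3), the strong Markov property under $\PP$, and (A) or (B).
\begin{itemize}
\item[(i)] If $m=0$, one kernel suffices on $S$.
\item[(ii)] If $m=1$, three kernels suffice on $S$, and one suffices on $S\setminus S_a$.
\item[(iii)] If $m=2$, three kernels suffice on $S\setminus S_a$.
\item[(iv)] Suppose that $R'(t)=h(X(t))$ between discontinuities. Suppose that $|h(x)-h(y)|\le c_K\varrho(|x-y|)$ on each compact subset $K$ of a sheet, where $c_K<\infty$ and the modulus $\varrho$ satisfies Osgood's condition $\int_0^1dr/\varrho(r)=\infty$. Then one kernel suffices on $S$.
\item[(v)] Suppose that $m\ge1$ and that, under $\PP$ and between discontinuities in $[0,\infty)$, $R(t)$ has the same increments as $W(t)+\int_0^tb(s)ds$. Here $W$ is a standard $m$-dimensional $\{\cF_t\}$-Brownian motion, and $b$ is bounded and progressively measurable. Then two kernels suffice on $S$.
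\end{itemize}
\end{theorem}

\begin{remark}
Section \ref{sec:sharp} shows that none of these numbers can be lowered and that Osgood's condition cannot be weakened. It also shows that $S_a$ must be excluded in (iii), and that (iii) has no analogue for $m\ge3$.
\end{remark}

By Theorem \ref{thr:jump}, it is enough to count the values of $Z(0-)$ over a given value of $V$. The difficulty is that $\kappa$ is only Borel. The following lemma removes it. A domain is a connected open subset of $S$. A point $x$ is accessible from a domain $D$ if some continuous $\gamma:[0,1]\to S$ satisfies $\gamma([0,1))\subset D$ and $\gamma(1)=x$.

\begin{lemma}\label{lem:separation}
Assume (M1)--(M3). Let $\kappa$ be any Borel map from $S$ to a Polish space $\cZ$ such that $Z(0-)=\lim_{t\uparrow0}\kappa(X(t))$ exists $\PP_N$-a.s. For each Borel set $B\subset S$ and each $\ell\ge1$, at least one of the following holds.
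\begin{itemize}
\item[(a)] There are Borel maps $z_1,\dots,z_{\ell-1}:S\to\cZ$ such that, $\PP_N$-a.s.\ on $\{V\in B\}$,
\[
Z(0-)\in\{\kappa(V),z_1(V),\dots,z_{\ell-1}(V)\}.
\]
\item[(b)] There are $\delta>0$, pairwise disjoint bounded domains $D_1,\dots,D_\ell$, and a Borel set $C\subset B\setminus\bigcup_jD_j$ with $\nu(C)>0$, such that every point of $C$ is accessible from every $D_j$ and
\begin{equation}\label{eq:ac}
\nu|_C\ll\PP_N(\Omega_j\cap\{V\in\cdot\}),\qquad j=1,\dots,\ell.
\end{equation}
Here $\Omega_j$ is the event that $X(\cdot)$ is continuous and stays in $D_j$ on $[-\delta,0)$.
\end{itemize}
\end{lemma}

\begin{proof}
All probabilities are under $\PP_N$. Let $\Pi(x,\cdot)$ be the conditional law of $Z(0-)$ given $V=x$. For pairwise disjoint sets $U_0,\dots,U_\ell$ from a countable base of $\cZ$, put
\[
B_0=\{x\in B;\ \kappa(x)\in U_0,\ \Pi(x,U_j)>0\text{ for }j=1,\dots,\ell\}.
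\]
Suppose that $\nu(B_0)=0$ for every such choice. Then, for $\nu$-a.e.\ $x\in B$, the support of $\Pi(x,\cdot)$ has at most $\ell-1$ points other than $\kappa(x)$. The atoms of a kernel can be enumerated by Borel maps, so (a) holds. Otherwise, fix a choice with $\nu(B_0)>0$. The Borel sets $G_j=\kappa^{-1}(U_j)$, $0\le j\le\ell$, are pairwise disjoint, and $B_0\subset G_0$.

Say that $\ell$ events are compatible on $C$ if $\nu(C)>0$ and their conditional probabilities given $V=x$ are all positive for $\nu$-a.e.\ $x\in C$. Suppose that each of $\ell$ compatible events is covered, up to a null set, by countably many events. By countable subadditivity, we can choose one event from each cover so that the chosen events are compatible on a Borel subset of $C$. We use this observation three times, starting from the events $\{Z(0-)\in U_j\}$, which are compatible on $B_0$.

For $\delta>0$, let $X^\delta$ be the restriction of $X(\cdot)$ to $[-\delta,0)$, completed by the value $V$ at $0$. Put
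\[
\mathcal K_j^\delta=\{\gamma\in C([-\delta,0],S);\ \gamma(s)\in G_j\text{ for all }s<0\}.
\]
The complement of this set is the projection of a Borel set, so $\mathcal K_j^\delta$ is universally measurable \cite{Kech}. The events $\{X^\delta\in\mathcal K_j^\delta\}$ increase as $\delta\downarrow0$. They cover $\{Z(0-)\in U_j\}$ a.s., by (M3) and because $U_j$ is open. So they are compatible on a subset of $B_0$ for some $\delta$, which we now fix.

By inner regularity on the Polish space $C([-\delta,0],S)$, there are compact sets $K_j\subset\mathcal K_j^\delta$ such that the events $\{X^\delta\in K_j\}$ are compatible on a set $C_0\subset B_0$. We may take $C_0$ compact, and replace $K_j$ by $\{\gamma\in K_j;\gamma(0)\in C_0\}$. The traces
\[
F_j=\{\gamma(s);\ \gamma\in K_j,\ -\delta\le s\le0\}
\]
are compact. Since $C_0\subset G_0$, the set $F_j\setminus C_0$ consists exactly of the points $\gamma(s)$ with $s<0$, and it lies in $G_j$. It therefore misses the compact set $F_j'=C_0\cup\bigcup_{i\ne j}F_i$. Hence the bounded open sets
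\[
O_j=\{y\in S;\ \operatorname{dist}(y,F_j)<1\wedge\operatorname{dist}(y,F_j')\}
\]
are pairwise disjoint, miss $C_0$, and satisfy $O_j\supset F_j\setminus C_0$.

For $\gamma\in K_j$, the connected set $\gamma([-\delta,0))$ lies in one of the countably many components of $O_j$. So there are components $D_j$ such that the events
\[
\{X^\delta\in K_j,\ X(-\delta)\in D_j\}\subset\Omega_j
\]
are compatible on a Borel set $C\subset C_0$. This gives \eqref{eq:ac}. Finally, the set $\{\gamma(0);\gamma\in K_j,\gamma(-\delta)\in D_j\}$ is $\sigma$-compact, contains $\nu$-almost all of $C$, and consists of points accessible from $D_j$. Removing a null set from $C$ proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thr:count}]
Take $\kappa$ and $Q$ from Theorem \ref{thr:jump}. If (a) of Lemma \ref{lem:separation} holds, then $\ell$ kernels suffice on $B$. They are $Q(\kappa(x),\cdot)$ and the $Q(z_j(x),\cdot)$, and the label records the first of $\kappa(V),z_1(V),\dots$ which equals $Z(0-)$. So for (i)--(iii) we only have to exclude (b).

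(i) Take $B=S$ and $\ell=1$. A domain is a single point, and no other point is accessible from it.

(ii) Domains are open intervals, and each point of $C$ is an end point of every $D_j$. This is impossible for $\ell=3$. For $\ell=1$ it makes $C$ finite, which contradicts $\nu(C)>0$ when $B=S\setminus S_a$.

(iii) Suppose that (b) holds for $B=S\setminus S_a$ and $\ell=3$. Then $C$ is uncountable, so it contains three distinct points $x_1,x_2,x_3$. These points and the three domains lie in one sheet. Recall that a path joining two distinct points contains a simple arc joining them. For each $j$, choose an arc from $x_1$ to $x_2$ in $D_j\cup\{x_1,x_2\}$. Then choose an arc in $D_j\cup\{x_3\}$ from $x_3$ to an inner point of the first arc, and stop it at its first point $y_j$ on that arc. We obtain nine arcs which join each $y_j$ to each $x_i$ and meet only at common end points. This embeds the complete bipartite graph $K_{3,3}$ in the plane, which is impossible.

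(iv) The solutions of the differential equation on $[-\delta,0]$ form a closed subset of $C([-\delta,0],S)$. By Osgood's uniqueness theorem, applied to $-h$, the map $\gamma\mapsto\gamma(0)$ is injective on this set. An injective Borel map between Polish spaces has a Borel image and a Borel inverse \cite{Kech}. So there is a Borel map $\phi_\delta:S\to S$ with $\gamma(-\delta)=\phi_\delta(\gamma(0))$ for every solution. By (M3), $\PP_N$-a.s., $X(-1/k)=\phi_{1/k}(V)$ for all large $k$. Hence $Z(0-)=\lim_k\kappa(\phi_{1/k}(V))$ is a.s.\ a Borel function of $V$, and one kernel suffices.

(v) For a finite stopping time $\tau$, let $X_\tau(\cdot)$ be the continuous process which starts at $X(\tau)$ and moves in its sheet with the increments of $W+\int b$ after $\tau$. It equals $X(\tau+\cdot)$ until the next discontinuity. By Girsanov's theorem, on each bounded time interval it is a Brownian motion started at $X(\tau)$ under a law equivalent to $\PP$. We proceed in three steps.

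\emph{Step 1: (b) is impossible for $\ell=3$.} Tsirelson's theorem \cite{Tsir} (see also \cite[Theorem 1.1]{TV}) states that, for three pairwise disjoint bounded domains in $\RR^m$, no nonzero measure is absolutely continuous with respect to all three harmonic measures. For $m=1$ this is trivial. Recall also that the null sets of harmonic measure do not depend on the starting point in the domain.

Suppose that (b) holds, and let $C'\subset C$ be a Borel set which is null for the harmonic measure of $D_j$. Then $\PP$-a.s.\ no process $X_r$, with $r\ge0$ rational, starts in $D_j$ and first leaves it at a point of $C'$. So a.s.\ there is no $t>0$ such that $X(\cdot)$ is continuous and in $D_j$ just before $t$ while $X(t-)\in C'$. By \eqref{eq:palm}, $\PP_N(\Omega_j\cap\{V\in C'\})=0$, and \eqref{eq:ac} gives $\nu(C')=0$. Thus the nonzero measure $\nu|_C$ contradicts Tsirelson's theorem.

\emph{Step 2: the states which $X(\cdot)$ can occupy.} For a Borel set $G\subset S$, let $T_G$ be the first positive hitting time of $G$ by Brownian motion in a sheet. Let $\varphi_G(x)$ be the expectation of $e^{-T_G}$ from $x$, and let $G^{\rm reg}=\{\varphi_G=1\}$ be the set of regular points. The function $\varphi_G$ is $1$-excessive, and hence lower semicontinuous. It is a.s.\ continuous along a Brownian path on $(0,\infty)$: right-continuity holds for all excessive functions \cite[Chapter II]{BG}, and left-continuity follows by time reversal.

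By the Markov property and Blumenthal's zero--one law, a.s.\ a Brownian path is in $G^{\rm reg}$ at every rational time after which it stays in $G$ for a while. The continuity of $\varphi_G$ along the path then shows that, a.s.,
\begin{equation}\label{eq:regular}
\text{if the path is in $G$ on some interval $(t-\varepsilon,t)$, it is in $G^{\rm reg}$ at time $t$.}
\end{equation}

Let $U$ run over a countable base of $\cZ$. Put $G_U=S\setminus\kappa^{-1}(U)$, and define the Borel set
\[
S_*=S\setminus\bigcup_U\big(\kappa^{-1}(U)\cap G_U^{\rm reg}\big).
\]
Let $\tau$ be a finite stopping time. On $\{Z(\tau)\in U\}$, the right-continuity of $Z(\cdot)$ shows that $X_\tau$ avoids $G_U$ for a positive time. Hence $X(\tau)\notin G_U^{\rm reg}$ a.s.\ on this event, and so $X(\tau)\in S_*$ a.s. By the optional section theorem and stationarity, $X(\cdot)$ a.s.\ never leaves $S_*$, under $\PP$ and therefore under $\PP_N$.

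Next, let $t>0$ and $x=X(t-)$, and suppose that $Z(t-)\ne\kappa(x)$. Choose $U\ni\kappa(x)$ whose closure misses $Z(t-)$. Then $X(\cdot)$ is in $G_U$ just before $t$. Applying \eqref{eq:regular} to the countably many processes $X_r$ and sets $G_U$, we see that $x\in G_U^{\rm reg}$ outside a single $\PP$-null set. So $x\notin S_*$. By \eqref{eq:palm},
\begin{equation}\label{eq:internal}
Z(0-)=\kappa(V)\qquad\PP_N\text{-a.s.\ on }\{V\in S_*\}.
\end{equation}

\emph{Step 3: the other states.} Add an isolated point $\partial$ to $\cZ$. Let $\kappa'=\kappa$ on $S_*$ and $\kappa'=\partial$ elsewhere. By Step 2, $\kappa'(X(\cdot))=Z(\cdot)$ $\PP_N$-a.s. Apply Lemma \ref{lem:separation} to $\kappa'$, with $B=S\setminus S_*$ and $\ell=3$. By Step 1, alternative (a) holds. Since $Z(0-)\ne\partial$, it gives $Z(0-)\in\{z_1(V),z_2(V)\}$ a.s.\ on $\{V\notin S_*\}$, and we may take the $z_j$ to be $\cZ$-valued. Redefine $z_1=\kappa$ on $S_*$. By \eqref{eq:internal}, the two kernels $Q(z_j(x),\cdot)$ suffice on $S$.
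\end{proof}

\section{Applications to queueing models and examples}\label{sec:appl}

\subsection{Networks with non-predictable events}

Let $N_1,\dots,N_k$ count events of $k$ types, which may occur simultaneously, and suppose that together they count all discontinuities of $X(\cdot)$. As in condition (M4) of \cite{Miya}, simultaneous events are processed in a fixed order. An event of type $j$ is marked by the pair $(y,y')$ of intermediate states just before and just after it is processed. Thus the jump of $f(X(\cdot))$ at any instant is the sum of $f(y')-f(y)$ over the events at that instant. Let $\alpha_j$ be the intensity of $N_j$, and let $\nu_j$ be the law of $X(0-)$ under $\PP_{N_j}$.

\begin{corollary}\label{cor:bar}
Let $X(\cdot)$ be strong Markov, and assume (M1)--(M3) and (A) for each of these marked point processes. Let $X(\cdot)$ move as in Theorem \ref{thr:count}(iv), with $\EE|h(X(0))|<\infty$. Then there are kernels $Q_j$ from $S$ to $S^2$ such that $Q_j$, evaluated at the pre-jump state, is the law of the mark given the strict past at each positive counting instant of $N_j$, under both $\PP$ and $\PP_{N_j}$. For every bounded $f$ with a bounded continuous gradient along the sheets,
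\begin{equation}\label{eq:bar}
\EE[(h\cdot\nabla f)(X(0))]+\sum_{j=1}^k\alpha_j\int_S\nu_j(dx)\int_{S^2}\big(f(y')-f(y)\big)Q_j(x,dy\,dy')=0.
\end{equation}
\end{corollary}

\begin{proof}
The kernels are given by Theorem \ref{thr:count}(iv) and Lemma \ref{lem:transfer}. Write $f(X(1))-f(X(0))$ as $\int_0^1(h\cdot\nabla f)(X(s))ds$ plus the sum of $f(y')-f(y)$ over the events in $(0,1]$. Its expectation is zero by stationarity. Apply \eqref{eq:palm} to each type and condition on $\cF_{0-}$ to get \eqref{eq:bar}.
\end{proof}

In the generalized Jackson network and the finite queue of \cite{Miya}, the sheet is the vector of queue lengths, and $h$ is constant on each sheet. These are piecewise deterministic processes in the sense of Davis \cite{Davis}. After a stopping time, their construction restarts from the current state, event types and intermediate states included, so (A) holds. Hence the counterexample of Section \ref{sec:example} does not affect those applications. The same reasoning applies after adding exponential abandonments or breakdowns, whose instants are not predictable, provided that a stationary version with finite event intensities exists.

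\subsection{Optimality of the bounds}\label{sec:sharp}

In all the examples below, $N$ counts the discontinuities and $Y=X(0)$, so (A) holds.

\emph{Osgood's condition.} The example of Section \ref{sec:example} can be built from any modulus which violates Osgood's condition. A modulus is nondecreasing and subadditive, so $|h(x)-h(y)|\le2\varrho(|x-y|)$. One kernel does not suffice in that example. Thus, for each $m\ge1$, the conclusion of Theorem \ref{thr:count}(iv) holds for all processes with a given modulus if and only if this modulus satisfies Osgood's condition.

\emph{Three kernels for $m=1,2$.} Consider the following cycle on $\RR$. The particle moves at unit speed from $1$ towards $0$, and on arrival jumps to $-1$. It moves from $-1$ towards $0$, and on arrival jumps to $2$. After an exponential time it jumps to $0$, and after another it jumps to $1$. This is a piecewise deterministic strong Markov process \cite{Davis} on the disjoint pieces $(0,1]$, $[-1,0)$, $\{2\}$ and $\{0\}$. Its cycles are i.i.d.\ with finite mean length, so it has a stationary version. Given $V=0$, the law of $X(0)$ given $\cF_{0-}$ is $\delta_{-1}$, $\delta_2$ or $\delta_1$, each with Palm probability $1/3$. So three kernels are needed in (ii).

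Now add an independent second coordinate which is uniform on $[0,1]$ and constant in time. Then $S_a$ is empty, and three kernels are needed in (iii).

\emph{Two kernels for Brownian motion.} Cut the cube $(-1,1)^m$ into two open halves along $\{x_1=0\}$. Run a Brownian motion until it leaves its current half, and then restart it at the center of the other half. The concatenated process is strong Markov \cite{Meyer}, and it has a stationary version because its cycles are i.i.d.\ with finite mean length. By reflection, the two exit distributions agree on the common face. Given $V$ in this face, the law of $X(0)$ given $\cF_{0-}$ is the point mass at one center or the other, each with Palm probability $1/2$. So two kernels are needed in (v), for every $m\ge1$.

Finally, from dimension three on, the strong Markov property does not even make the pre-jump states a Markov chain.

\begin{proposition}
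Let $\{\xi_n;n\in\ZZ\}$ be any stationary real sequence. There is a stationary strong Markov process in $\RR^3$ with predictable jump instants, which solves $X'=h(X)$ between jumps for a continuous $h$, such that $\{X(t_n-)\}$ has the law of $\{(\xi_n,0,0)\}$ under $\PP_N$. Moreover, even when both (A) and (B) hold, countably many kernels need not suffice on $S\setminus S_a$ for $m\ge3$, nor on $S_a$ for $m=2$.
\end{proposition}

\begin{proof}
Let $\Omega=\RR^\ZZ\times[0,1)$ carry the product of the law of $\xi$ and Lebesgue measure. Let $\theta$ be the shift of sequences, and put
\[
\Theta_t(\xi,u)=\big(\theta^{\lfloor u+t\rfloor}\xi,\ u+t-\lfloor u+t\rfloor\big).
\]
Let every $\cF_t$ be the Borel $\sigma$-field of $\Omega$. Fix a Borel isomorphism $w:\RR^\ZZ\to[0,1]$, and define
\[
X(0)=(\xi_1,\ s,\ s^2w(\xi)),\qquad s=1-u.
\]
This map is injective on $\Omega$, so the whole path is a Borel function of the present state. Thus $X(\cdot)$ is strong Markov. Its jump instants are $t_n=n-u$, and those with $n\ge1$ are predictable. Between them, $X'=h(X)$ with $h(x)=(0,-1,-2x_3/x_2)$. With $0/0=0$, this field is continuous on the closed set $\{0\le x_2\le1,\ 0\le x_3\le x_2^2\}$, so it extends continuously to $\RR^3$. Under $\PP_N$, we have $u=0$, the sequence $\xi$ keeps its law, and $X(t_n-)=(\xi_n,0,0)$.

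Now let the $\xi_n$ be i.i.d.\ and uniform on $[0,1]$. Then $S_a$ is empty. The law of $X(0)$ given $\cF_{0-}$ is $\delta_{X(0)}$, while the law of $X(0)$ given $V$ has no atoms. So no countable family of kernels suffices. Adding zero coordinates covers $m>3$. If we delete the first coordinate, the state still determines $(\xi,u)$. This gives a planar process with $V=(0,0)$, to which the same argument applies.
\end{proof}

\end{document}
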